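# Inverse-Free Iterative Algorithms for Quasi-complementarity Problems under Quadratic Hypotheses: the Exact Condition and the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection algorithms for generalized quasi-complementarity problems in Hilbert space solve an equation $g(x)=w$ at every step. We determine when this can be done for a nonsmooth, nonmonotone $g$. The hypothesis on $g$ may be any family of quadratic two-point inequalities whose region $\Omega$ in the complex plane is bounded, has interior points and omits the origin. An algorithm with dimension-free cost exists if and only if $\Omega$ does not separate $0$ from $\infty$. The number of evaluations needed to halve the residual then lies between $d$ and $Cd^4$, where $d$ is the least degree of a polynomial that does this for the linear maps $x\mapsto zx$, $z\in\Omega$. The upper bound uses only values of $g$. The lower bound holds, in large dimension, even for randomized algorithms that use all derivatives. If $g$ has bi-Lipschitz ratio $\kappa\ge4$ and turns no chord by more than $\pi-\delta$, $0<\delta\le\pi/2$, a single-loop iteration needs $O(\kappa^{2\pi/(3\delta)})$ evaluations, against a lower bound of order $\kappa^{\pi/(2\delta)}$. Under the usual contraction condition on the other data, we obtain a linearly convergent inverse-free algorithm for the generalized strongly nonlinear quasi-complementarity problem.

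**Key words** quasi-complementarity problem; nonmonotone mapping; scaled relative graph; derivative-free algorithm; fractional iteration; oracle complexity

## 1 Introduction

Complementarity theory began with the work of Lemke [1] and of Cottle and Dantzig [2]. Pang [3], Noor [4], Chang and Huang [5], Li and Ding [6], and Zeng and Yang [7] treated quasi-complementarity problems, in which the cone moves with the unknown. In [6,7] the unknown enters through a mapping $g$, and all monotonicity and Lipschitz conditions are relative to $g$. The range of $g$ is assumed to contain the cone, and each step of the algorithm picks an exact solution of $g(x)=w$. If $g$ is strongly monotone and Lipschitz continuous, Zarantonello's iteration [8] carries out this step. We ask which other hypotheses on $g$ allow it, and at what cost.

The hypotheses used in this field, such as Lipschitz continuity, expansiveness, strong or relaxed monotonicity and relaxed cocoercivity, are quadratic inequalities between $x-x'$ and $g(x)-g(x')$. A family of them confines the scaled relative graph of $g$ to a plane region $\Omega$; see Ryu, Hannah and Yin [9] and Pates [10]. For linear problems, the cost of an iteration is governed by polynomial approximation on $\Omega$ [11–13]. For nonlinear problems, global convergence has been extended beyond monotonicity to weak Minty and semimonotone operators, within certain parameter ranges [14,15]. Separation of scaled relative graphs also gives stability theorems for feedback systems [16,17]. We know of no earlier complexity bound that covers a general region.

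In this paper we show that, for every region that is bounded, has interior points and omits $0$, the nonlinear problem and the linear problem have polynomially equivalent dimension-free complexity (Theorems 3.1 and 4.1). For mappings that turn chords by at most $\pi-\delta$, an explicit iteration comes within the power $4/3$ of the lower bound (Theorem 3.2 and Corollary 4.1). Section 5 applies these results to the problem of [7] and to uniform P-functions. We do not determine the exact exponents, and the lower bounds say nothing about a fixed dimension.

Several tools are borrowed. Surjectivity along a chain of nearby operators is the method of continuity, in the form given by Campanato [18], and Gaponenko [19] nested iterations along such a chain for monotone operators. Theorem 3.2 uses multipliers in the spirit of Zames and Falb [20] and the homotopy argument of Megretski and Rantzer [21]; its linear prototype is Matignon's criterion [22]. The lower bound combines randomly rotated chains [23] with the slow spirals of John [24].

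## 2 Preliminaries

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For two points $x,x'$ we write $\Delta x=x-x'$ and $\Delta g=g(x)-g(x')$.

Let $K\subset H$ be a closed convex cone with dual cone $K^*$ and projection $P_K$. Let $g,m:H\to H$, and let $T,A$ be set-valued mappings on $H$ with nonempty compact values. We seek $x\in H$, $u\in T(x)$ and $v\in A(x)$ such that
$$g(x)-m(x)\in K,\qquad u+v\in K^*,\qquad (g(x)-m(x),\,u+v)=0. \tag{2.1}$$
When $m$ takes values in $K$, this is the generalized strongly nonlinear quasi-complementarity problem of [6,7] with domain $H$. For any $\rho>0$, it is equivalent to
$$g(x)=F(x,u,v):=m(x)+P_K[g(x)-m(x)-\rho(u+v)]. \tag{2.2}$$

**Definition 2.1** A *quadratic hypothesis* on $g$ is a finite or infinite family of inequalities
$$a\|\Delta g\|^2+b(\Delta g,\Delta x)+c\|\Delta x\|^2\le0\qquad\text{for all }x,x'\in H.$$
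Its *region* $\Omega$ is the set of $z\in\mathbb C$ with $a|z|^2+b\operatorname{Re}z+c\le0$ for every member $(a,b,c)$ of the family. We call $\Omega$ *regular* if it is bounded, has interior points and omits $0$. We write $g\in\mathcal C(\Omega)$ if $g$ satisfies the hypothesis.

For $x\ne x'$, define $z$, up to conjugation, by $\operatorname{Re}z=(\Delta g,\Delta x)/\|\Delta x\|^2$ and $|z|=\|\Delta g\|/\|\Delta x\|$. Then $g\in\mathcal C(\Omega)$ means that all these numbers lie in $\Omega$. Moreover,
$$\|s\Delta g+t\Delta x\|=|sz+t|\,\|\Delta x\|\qquad(s,t\in\mathbb R). \tag{2.3}$$

If $\Omega$ is regular, each $g\in\mathcal C(\Omega)$ is bi-Lipschitz, and
$$P=\{(\operatorname{Re}z,|z|^2):z\in\Omega\}$$
is a compact convex set with interior points. Hence $\Omega^+=\Omega\cap\{\operatorname{Im}z\ge0\}$, which is homeomorphic to $P$, is connected.

**Definition 2.2** Let $d(\Omega)$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\frac12$ on $\Omega$. Put $d(\Omega)=\infty$ if there is no such polynomial.

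**Definition 2.3** For $0<\mu<L$ and $0<\delta\le\pi/2$, put
$$\Omega(\delta,\mu,L)=\{z:\mu\le|z|\le L,\ |\arg z|\le\pi-\delta\},\qquad \kappa=L/\mu .$$

This is a regular region, since its angle condition is the family
$$-2(\Delta g,\Delta x)\le\cos\delta\,\bigl(s^{-1}\|\Delta g\|^2+s\|\Delta x\|^2\bigr),\qquad s>0. \tag{2.4}$$
The case $\delta=\pi/2$ is monotonicity. Every composition of two strongly monotone Lipschitz mappings belongs to one of these classes.

We use the following classical facts [25–27]. Hyperbolic metrics have curvature $-1$.

**Lemma 2.1**

(1) If $1/w+b_1w+b_2w^2+\cdots$ is univalent in the unit disc, then $|b_n|\le1$ for all $n$, and every omitted value has modulus at most $2$.

(2) The hyperbolic density of a simply connected proper subdomain of $\mathbb C$ is at least $1/(2r)$ at a point whose distance from the boundary is $r$.

(3) Let $\Omega$ be regular. Let $U$ be the component of $\hat{\mathbb C}\setminus\Omega$ containing $\infty$, and $G$ its Green function with pole at $\infty$. For $z\in U\setminus\{\infty\}$ and every polynomial $p$,
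$$|p(z)|\le e^{G(z)\deg p}\max_\Omega|p|,\qquad G(z)=\sum_i\log\coth(\ell_i/2),$$
where the $\ell_i$ are the lengths of the hyperbolic geodesics of $U$ from $\infty$ to $z$.

**Lemma 2.2** Suppose that $\Omega$ is regular and does not separate $0$ from $\infty$. Then there are nonzero real affine functions $p_0,\dots,p_J$ such that $p_0$ is constant, $p_J(z)=z$, and
$$|p_j-p_{j-1}|\le\tfrac15|p_{j-1}|\quad\text{on }\Omega,\qquad 2^J\le C\,d(\Omega)^4<\infty, \tag{2.5}$$
where $C$ is an absolute constant.

**Proof** Runge's theorem gives $d(\Omega)<\infty$. Conjugation is an isometry of $U$, so its fixed set consists of geodesics.

If $\Omega$ meets $\mathbb R$, then $\Omega$ is connected, $U$ is simply connected, and $U\cap\hat{\mathbb R}$ is one geodesic; put $\Pi=\infty$. Otherwise $U$ is an annulus whose closed geodesic is $\hat{\mathbb R}$; let $\Pi$ be its length. In both cases the distance $\ell$ from $\infty$ to $0$ is realized by a real arc.

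The lengths in Lemma 2.1(3) are either $\ell$ alone, or $\ell+k\Pi$ and $\Pi-\ell+k\Pi$ for $k\ge0$, with $\Pi\ge2\ell$. Thus $G(0)\le Ce^{-\ell}$ when $\ell\ge1$. Since $d(\Omega)G(0)\ge\log2$ and $d(\Omega)\ge1$, in all cases
$$e^\ell\le C\,d(\Omega). \tag{2.6}$$

Regard a nonzero constant as an affine function whose zero is $\infty$. We move the zero from $\infty$ to $0$, and rescale the whole chain at the end.

*Case 1: $\Pi\ge10$.* Let $p$ have its zero at $t\in U\cap\hat{\mathbb R}$. Choose a universal covering $\varphi$ of $U$ by the unit disc that commutes with conjugation and has $\varphi(0)=t$. It is injective within hyperbolic distance $5$ of the origin, hence on $|w|<0.98$.

Choose a real affine function $q$ such that $f=q/p$ satisfies
$$f(\varphi(0.98w))=1/w+b_1w+\cdots .$$
By Lemma 2.1(1), $|f|\le2$ on $\Omega$. For real $w$ with $0<|w|\le0.098$, the point $t'=\varphi(0.98w)$ satisfies
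$$|f(t')|\ge\frac1{|w|}-\frac{|w|}{1-|w|}>10.$$
So $p'=p-q/f(t')$ has its zero at $t'$, and $|p'-p|\le|p|/5$ on $\Omega$.

One step therefore moves the zero by any hyperbolic distance up to $0.19$. Hence $J\le1+\ell/0.19$, so $2^J\le2e^{4\ell}$, and (2.6) gives (2.5).

*Case 2: $\Pi<10$.* A real Möbius change of variable multiplies all affine functions by a common factor, so it preserves the first condition in (2.5). Move any two distinct points of $\Omega^+$ to $i$ and $iR$, with $R>1$.

The domain $U$ lies in a simply connected component of the complement of $\Omega^+$. Applying Lemma 2.1(2) in the variable $1/(z-iR)$ gives
$$\Pi\ge\int_{\mathbb R}\frac{(R-1)\,dx}{2|x-i|\,|x-iR|}.$$
The right side tends to infinity with $R$, so $R$ is bounded by an absolute constant. Thus, after a real Möbius change, $\Omega^+$ lies in a fixed compact subset of the open upper half-plane.

On that set the functions $\cos\theta+z\sin\theta$ are uniformly bounded away from zero, and their zeros run through $\hat{\mathbb R}$. A bounded number of steps in $\theta$ gives the chain. ∎

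## 3 Iterative algorithms for the equation g(x) = y

**Algorithm 3.1** Let $g_0,\dots,g_J$ be self-mappings of a real normed space, with $g_0=cI$, $c\ne0$, and
$$\|\Delta g_j-\Delta g_{j-1}\|\le\tfrac15\|\Delta g_{j-1}\|. \tag{3.1}$$
Define $S_0(x,y)=y/c$ and
$$S_j(x,y)=S_{j-1}\bigl(S_{j-1}(x,y'),\,y'\bigr),\qquad y'=y+g_{j-1}(x)-g_j(x).$$
Computing $S_J(x,y)$ requires evaluations at no more than $2^J$ points.

**Lemma 3.1** For all $j$, $x$ and $y$, we have $\|g_j(S_j(x,y))-y\|\le\frac12\|g_j(x)-y\|$.

**Proof** This is clear for $j=0$. For $j\ge1$, put $x^+=S_j(x,y)$ and $r=\|g_j(x)-y\|=\|g_{j-1}(x)-y'\|$. By induction, $\|g_{j-1}(x^+)-y'\|\le r/4$. Hence $\|g_{j-1}(x^+)-g_{j-1}(x)\|\le5r/4$. Now
$$g_j(x^+)-y=[g_{j-1}(x^+)-y']+[(g_j-g_{j-1})(x^+)-(g_j-g_{j-1})(x)],$$
and by (3.1) each bracket has norm at most $r/4$. ∎

**Theorem 3.1** Let $\Omega$ be regular.

(1) If $\Omega$ does not separate $0$ from $\infty$, then every $g\in\mathcal C(\Omega)$ on every Hilbert space is onto. An iteration whose coefficients depend only on $\Omega$ halves $\|g(x)-y\|$, from any starting point, with at most $C\,d(\Omega)^4$ values of $g$. Here $C$ is an absolute constant.

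(2) If $\Omega$ separates $0$ from $\infty$, then some $g\in\mathcal C(\Omega)$ on $\ell_2$ is not onto.

**Proof** (1) Write the functions of Lemma 2.2 as $p_j(z)=s_jz+t_j$, and put $g_j=s_jg+t_jI$. By (2.3) and (2.5), condition (3.1) holds, so Lemma 3.1 applies. Since $g$ is bi-Lipschitz, repetition gives a sequence that converges linearly to a solution of $g(x)=y$.

(2) The set $\Omega$ must contain real points $a<0<b$. By convexity of $P$, it contains the circle with diameter $[a,b]$. The centre $c$ and radius $r$ of this circle satisfy $|c|<r$. Let $S$ be the unilateral shift. By (2.3), $cI+rS\in\mathcal C(\Omega)$. This operator is not onto, because $-c/r$ is an eigenvalue of $S^*$. ∎

For the regions of Definition 2.3 there is a simpler method with a better exponent. Absorbing $y$ into $g$, we take $y=0$.

**Algorithm 3.2** Given $x_0\in H$, $0<\beta<1$ and $0<\varepsilon<1$, put $M=\lceil(\kappa/\varepsilon^2)^{1/\beta}\rceil$ and $q=1-1/M$. Compute
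$$x_{k+1}=x_0-\frac{\varepsilon}{L}\sum_{j=0}^{k}\binom{j+\beta-1}{j}q^j\,g(x_{k-j}),\qquad k=0,1,2,\dots$$

**Theorem 3.2** Let $g\in\mathcal C(\Omega(\delta,\mu,L))$, and let $0<\beta<1$ satisfy
$$\cos\delta<\cos^2(\pi\beta/2)\sqrt{\Gamma(2+\beta)\Gamma(2-\beta)}. \tag{3.2}$$
There are $\varepsilon,C>0$, depending only on $\delta$ and $\beta$, such that some iterate of Algorithm 3.2 with $k\le C\kappa^{1/\beta}$ satisfies $\|g(x_k)\|\le\frac12\|g(x_0)\|$. The choice $\beta=3\delta/(2\pi)$ always satisfies (3.2).

**Proof** Constants depend only on $\delta$ and $\beta$. Multiplying $g$ by $\varepsilon/L$, we may assume that
$$L=\varepsilon,\qquad \lambda:=M^{-\beta}\le\varepsilon\mu .$$
For a sequence $e$ write $\hat e=\sum e_k\zeta^k$, with $\zeta=e^{i\omega}$ and $|\omega|\le\pi$. Integrals are over this interval. Put
$$\Phi=\zeta^{-1}(1-q\zeta)^\beta,\qquad \nu=|\omega|+1/M,\qquad \mu'=\tfrac12\mu\sin\delta .$$
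Then $\Phi=\lambda$ at $\zeta=1$, and $|\Phi|$ is comparable to $\nu^\beta$.

*Step 1: an a priori estimate.* Let $\phi\in\mathcal C(\Omega(\delta,\mu',L))$ with $\phi(0)=0$. Let $e\in\ell_2(\mathbb Z;H)$, $v_k=\phi(e_k)$ and $\hat f=\hat v+\Phi\hat e$. We claim that, for small $\varepsilon$,
$$\int\nu^{1+\beta}\|\hat e\|^2+\int\nu^{1-\beta}\|\hat v\|^2\le C\int\nu^{1-\beta}\|\hat f\|^2. \tag{3.3}$$

For $0<\alpha<2$, let $\psi_\alpha(\omega)=\sum_{\tau\ge1}\tau^{-1-\alpha}(1-\cos\tau\omega)$. By Riemann sums, as $\omega\to0$,
$$\frac{\psi_\alpha(\omega)}{|\omega|^\alpha}\to I_\alpha:=\int_0^\infty\frac{1-\cos t}{t^{1+\alpha}}\,dt=\frac{\pi}{2\Gamma(1+\alpha)\sin(\pi\alpha/2)}.$$
Put $a=(I_{1-\beta}/I_{1+\beta})^{1/2}$ and consider the three forms
$$\begin{aligned}
Q_1&=-2\psi_1\operatorname{Re}(\hat v,\hat e)-\cos\delta\,\bigl(a^{-1}\psi_{1-\beta}\|\hat v\|^2+a\psi_{1+\beta}\|\hat e\|^2\bigr),\\
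Q_2&=(1-\cos\omega)\bigl(\|\hat v\|^2-\varepsilon^2\|\hat e\|^2\bigr),\\
Q_3&=M^{-1-\beta}\bigl(\|\hat e\|^2-\mu'^{-2}\|\hat v\|^2\bigr).
\end{aligned}$$
By Parseval's identity, each has nonpositive integral. For $Q_1$, apply (2.4) to the pair $e_{k+\tau},e_k$ with $s=a\tau^{-\beta}$, multiply by $\tau^{-2}$, and sum over $k\in\mathbb Z$ and $\tau\ge1$. For $Q_2$, use the Lipschitz bound on consecutive terms. For $Q_3$, use $\|v_k\|\ge\mu'\|e_k\|$.

Let $R_i\|\hat e\|^2$ be the value of $Q_i$ when $\hat v$ is replaced by $-\Phi\hat e$. Everywhere $|R_1|\le C\nu^{1+\beta}$. As $\omega\to0$ and $M|\omega|\to\infty$,
$$R_1/\nu^{1+\beta}\to2I_1\cos(\pi\beta/2)-2\cos\delta\,\sqrt{I_{1-\beta}I_{1+\beta}}.$$
This limit is positive by (3.2). So there are $B,\eta>0$ with $R_1\ge2\eta\nu^{1+\beta}$ for $B/M\le|\omega|\le1/B$.

Since $\mu'^{-2}\le C\varepsilon^2M^{2\beta}$ and $M^{\beta-1}\le\nu^{1-\beta}$, we also have
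$$R_2+R_3\ge c\,\omega^2\nu^{2\beta}+M^{-1-\beta}-C\varepsilon^2\nu^{1+\beta}.$$
Outside the range $B/M\le|\omega|\le1/B$, the two positive terms add up to at least $c'\nu^{1+\beta}$. Choose first a large $B'$ and then a small $\varepsilon\le1/8$. We obtain $R_1+B'(R_2+R_3)\ge\eta\nu^{1+\beta}$ for all $\omega$.

In $Q=Q_1+B'(Q_2+Q_3)$, the mixed coefficient is $O(\nu)$ and the coefficient of $\|\hat v\|^2$ is $O(\nu^{1-\beta})$. Substituting $\hat v=\hat f-\Phi\hat e$ gives
$$Q\ge\eta\nu^{1+\beta}\|\hat e\|^2-C\nu\|\hat e\|\|\hat f\|-C\nu^{1-\beta}\|\hat f\|^2.$$
As $\int Q\le0$, Young's inequality bounds the first term of (3.3). The second is then bounded through $\hat v=\hat f-\Phi\hat e$.

*Step 2: square summability.* By Theorem 3.1, $g$ is onto. Since $\lambda<\mu$, the contraction principle gives a point $\bar x$ with $g(\bar x)=\lambda(x_0-\bar x)$. Put $\phi(e)=g(\bar x+e)-g(\bar x)$, and for $k\ge0$ put $e_k=x_k-\bar x$ and $v_k=\phi(e_k)$.

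The weights in Algorithm 3.2 are the Taylor coefficients of $(1-q\zeta)^{-\beta}$. Hence, for the formal series over $k\ge0$,
$$\hat v_++\Phi\hat e_+=\frac{\Phi-\lambda}{1-\zeta}\,e_0. \tag{3.4}$$

For $0\le t\le1$, let $\phi_t=(1-t)LI+t\phi$. If $z\in\Omega(\delta,\mu,L)$, then
$$|(1-t)L+tz|\ge\sin\delta\,\max\{(1-t)L,\,t\mu\}\ge\mu',$$
so Step 1 applies to every $\phi_t$. For an input $r\in\ell_2(\mathbb N;H)$, the recursion
$$(1-q\zeta)^\beta\hat w+\zeta\,\widehat{\phi_t(w)}=\hat r$$
determines $w_0,w_1,\dots$ in turn. Call $t$ *good* if $w\in\ell_2$ for every such input. For good $t$, (3.3) gives $\|w\|_2\le C_M\|r\|_2$, with $C_M$ independent of $t$.

The value $t=0$ is good, because $(1-q\zeta)^\beta+\varepsilon\zeta$ has no zero in the closed unit disc. Indeed, its real part is positive when $\operatorname{Re}\zeta\ge0$, and its first term has modulus greater than $1$ otherwise.

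Suppose that $t$ is good and $4LC_M|t'-t|\le1$. Let $w$ be the solution for $t'$, and let $w^N$ be its truncation after index $N$. The solution for $t$ with input
$$r_k-(\phi_{t'}-\phi_t)(w^N_{k-1})$$
agrees with $w$ up to index $N$. Therefore $\|w^N\|_2\le C_M\|r\|_2+\frac12\|w^N\|_2$ for all $N$, and $t'$ is good.

Thus $t=1$ is good. Multiplying (3.4) by $\zeta$ shows that $(e_k)_{k\ge0}\in\ell_2$.

*Step 3: the rate.* For $k<0$, put $v_k=\max\{0,1+k/M\}v_0$ and $e_k=\phi^{-1}(v_k)$. Let $\hat v_-,\hat e_-$ be the sums over $k<0$, and let $\hat E=\sum_{-M<k\le0}(e_k-e_{k-1})\zeta^k$. Then $\hat E=(1-\zeta)\hat e_-+e_0$, and (3.4) gives
$$\hat f=\hat v+\Phi\hat e=\hat v_-+\lambda\hat e_-+\frac{\Phi-\lambda}{1-\zeta}\,\hat E.$$

The sequence $v_-+\lambda e_-$ is supported on at most $M$ indices, and its total variation is at most $C\|v_0\|$. Also $\|e_k-e_{k-1}\|\le\|v_0\|/(\mu M)$ for $k\le0$, and $|d\Phi/d\omega|\le C\nu^{\beta-1}$. Hence
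$$\|\hat v_-+\lambda\hat e_-\|\le\frac{C\|v_0\|}{\nu},\qquad \int\|\hat E\|^2\le\frac{C\|v_0\|^2}{\mu^2M},\qquad \Bigl|\frac{\Phi-\lambda}{1-\zeta}\Bigr|\le C\nu^{\beta-1}.$$
Since $\mu\ge M^{-\beta}$, it follows that $\int\nu^{1-\beta}\|\hat f\|^2\le CM^\beta\|v_0\|^2$. By (3.3) and $\nu\ge1/M$,
$$\sum_k\|v_k\|^2\le CM\|v_0\|^2.$$

So $\|v_k\|\le\|v_0\|/4$ for some $0\le k\le C'M$. Finally, $\|g(\bar x)\|=\lambda\|e_0\|\le\|v_0\|/8$. Thus
$$\|g(x_k)\|\le\tfrac38\|v_0\|\le\tfrac37\|g(x_0)\|.$$

*Step 4: the choice $\delta=2\pi\beta/3$.* If $\delta=\pi/2$, (3.2) is clear. Otherwise put $Z_j=\sum_{n\ge1}n^{-2j}$. By the product formulas for $\cos$ and $\Gamma$, the logarithm of the right side of (3.2) divided by the left side equals
$$\sum_{j\ge1}\frac{\beta^{2j}}j\Bigl[(4^j-1)Z_j\bigl((4/9)^j-2\cdot4^{-j}\bigr)+\tfrac12(Z_j-1)\Bigr].$$
The first bracket is $\pi^2/18-1/2>0$. The others are positive because $(16/9)^j>2$ for $j\ge2$. ∎

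The lower Lipschitz bound can be dropped, at the price of a sublinear rate.

**Corollary 3.1** Let $g$ be $L$-Lipschitz, satisfy (2.4), and have a zero $x^*$ with $\|x_0-x^*\|\le R$. If $0<\beta<1$ satisfies (3.2) and $0<\epsilon\le LR$, then $C(LR/\epsilon)^{1/\beta}$ values of $g$ suffice to find $x$ with $\|g(x)\|\le\epsilon$. Here $C$ depends only on $\delta$ and $\beta$.

**Proof** For $0<s\le L$, the mapping $g_s(x)=g(x)+s(x-x_0)$ belongs to $\mathcal C(\Omega(\delta,s\sin\delta,2L))$. If $\|g_s(x)\|\le sR$, then $\|x-x^*\|\le2R/\sin\delta$. So both $\|g(x)\|$ and $\|g_{s/2}(x)\|$ are at most $CsR$. A bounded number of runs of Algorithm 3.2 then achieves $\|g_{s/2}\|\le sR/2$. Start with $s=L$ and $x=x_0$, and sum the geometrically growing costs. ∎

## 4 Lower bounds for iterative algorithms

A *local evaluation* at $x$ returns the germ of $g$ at $x$, and so in particular all its derivatives. Algorithms may be adaptive and randomized, and may depend on the dimension. They are assumed only to be measurable. One local evaluation solves any linear problem, so the hard instances must be nonlinear.

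**Theorem 4.1** Let $\Omega$ be regular and $N<d(\Omega)$. For all sufficiently large $n$, there is a random $C^\infty$ diffeomorphism $g\in\mathcal C(\Omega)$ of $\mathbb R^{2n}$ with the following property. Every algorithm making $N$ local evaluations returns a point with $\|g(x)\|\le\frac12\|g(0)\|$ with probability less than $\frac12$.

If $\Omega$ separates $0$ from $\infty$, then $d(\Omega)=\infty$ by the maximum principle, and the theorem applies to every $N$.

**Proof** *Step 1: a linear model.* By the minimax theorem and Carathéodory's theorem, there are $\gamma>\frac12$ and a finitely supported probability measure on $\Omega$ such that $\int|p|^2\ge\gamma^2$ whenever $\deg p\le N$ and $p(0)=1$.

The support has more than $N$ points. The Gram matrix of $1,z,\dots,z^N$ is therefore positive definite, and the minimum over $p$ depends continuously on the measure. After a small perturbation, we may assume that there are $r\ge N+3$ atoms and that all of them correspond to interior points of $P$.

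Let $B$ be multiplication by $z$ on the complex $L^2$ space of this measure. Let $f_1=1,f_2,\dots,f_r$ be the orthonormal polynomials. Then $Bf_k\in\operatorname{span}(f_1,\dots,f_{k+1})$ for $k<r$, and
$$\|Bf-f_1\|\ge\gamma\qquad\text{for }f\in\operatorname{span}(f_1,\dots,f_N). \tag{4.1}$$
Constants below may depend on this model, but not on $n$ or on the parameter $\varepsilon$ introduced in Step 3.

*Step 2: a path of operators.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Choose mutually orthogonal blocks
$$W_k=\mathbb Ce_{k+1}\oplus D_k,\qquad \dim D_k=r-k-1,\qquad 0\le k\le N+1,$$
each with an orthonormal basis whose first vector is $e_{k+1}$. Let $Q_k$ be the orthogonal projection onto $\bigoplus_{j\ge k}W_j$.

Identify the $L^2$ space with $\operatorname{span}(e_1,\dots,e_{k+1})\oplus D_k$, sending $f_j$ to $e_j$ for $j\le k+1$ and the other $f_j$ to the basis of $D_k$. Let $B_k$ act as $B$ on this subspace, and as multiplication by one fixed atom on its orthogonal complement.

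Then $B_{k+1}=RB_kR^{-1}$ for a unitary $R$ that acts only on $D_k\oplus W_{k+1}$. Join $I$ to $R$ by a one-parameter group $R^s$ of such unitaries, and put $B_{k+s}=R^sB_kR^{-s}$ for $0\le s\le1$.

If $Q_kx=0$, then both $x$ and $B_kx$ are orthogonal to $D_k\oplus W_{k+1}$, so $B_{k+s}x=B_kx$. Hence
$$\|(B_t-B_{t'})x\|\le C|t-t'|\,\|Q_kx\|\qquad(t,t'\in[k,k+1]). \tag{4.2}$$
By (4.1),
$$\|B_kx-e_1\|\ge\gamma\qquad\text{if }Q_kx=0\text{ and }k\le N. \tag{4.3}$$

*Step 3: the nonlinear mapping.* Fix a small $\varepsilon>0$. Choose disjoint compact intervals $J_0<J_1<\dots<J_N$ to the left of $\log\varepsilon$. Choose them long enough to carry smooth functions $\chi_k$ that rise from $0$ to $1$ on $J_k$, are constant on either side, and satisfy $0\le\chi_k'\le\varepsilon^2$.

Take $\theta>0$ with $\log(2(N+2)\theta)<\min J_0$. Let $\vartheta$ be smooth, with $0\le\vartheta'\le1$ and $\vartheta(s)\ge s$, equal to $2\theta$ on $[0,\theta]$ and to $s$ for $s\ge3\theta$. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and let $\xi_j$ be the component of $x$ in $W_j$. Define
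$$\rho_k(x)=\langle x\rangle\sum_{j\ge k}\vartheta\Bigl(\frac{\|\xi_j\|}{\langle x\rangle}\Bigr),\qquad t_k(x)=\chi_k\Bigl(\log\frac{\rho_k(x)}{\langle x\rangle}\Bigr),$$
$$t(x)=\sum_{k=0}^Nt_k(x),\qquad g(x)=B_{t(x)}x-e_1 .$$

Each $\rho_k$ is smooth and $C$-Lipschitz, and $\|Q_kx\|\le\rho_k(x)\le C\langle x\rangle$. Since $\rho_k$ decreases with $k$, the sequence $(t_k(x))$ has the form $1,\dots,1,s,0,\dots,0$. Hence $B_{t(x)}=B_0+\sum_k(B_{k+t_k(x)}-B_k)$, and $g$ is smooth.

We check that $g\in\mathcal C(\Omega)$. Take two points with $t=t(x)\ge t'=t(x')$. If $\langle x\rangle\le\varepsilon\langle x'\rangle$, then
$$\|\Delta g-B_{t'}\Delta x\|\le C\|x\|\le C\varepsilon\|\Delta x\|.$$
Otherwise, (4.2) and the inequality $\log s\le s-1$ give
$$\|\Delta g-B_t\Delta x\|\le C\varepsilon^2\sum_k\rho_k(x')\Bigl(\log^+\frac{\rho_k(x)}{\rho_k(x')}+\log^+\frac{\langle x'\rangle}{\langle x\rangle}\Bigr)\le C\varepsilon\|\Delta x\|.$$

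Every $B_t$ is normal, and its eigenvalues are atoms. So for each unit vector $h$, the pair $(\operatorname{Re}(B_th,h),\|B_th\|^2)$ lies in a fixed compact subset of the interior of $P$. Thus $g\in\mathcal C(\Omega)$ for small $\varepsilon$. Being smooth and bi-Lipschitz on $\mathbb R^{2n}$, it is a diffeomorphism.

Suppose that $t(x)\le N$ and $\|g(x)\|\le\frac12$. Then $\|x\|\le C$. For $k=\lfloor t(x)\rfloor$ we have $t_k(x)<1$, so $\|Q_kx\|\le\varepsilon\langle x\rangle$. Now (4.2) and (4.3) give $\|g(x)\|\ge\gamma-C\varepsilon$, a contradiction for small $\varepsilon$. Since $\|g(0)\|=1$, no point with $t(x)\le N$ halves the residual.

*Step 4: hiding the blocks.* Rotate all the bases by one Haar-distributed unitary. Call $x$ *$k$-shallow* if $\|Q_kx\|<\theta\langle x\rangle$. Near such a point, the terms $\vartheta(\cdot)$ with $j\ge k$ equal $2\theta$, and $t\le k$. The germ of $g$ there is given by a formula that involves only the bases of $W_0,\dots,W_k$.

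Fix the algorithm's random choices. Number its queries $0,\dots,N-1$, and give its output the number $N$. Run it with query $k$ answered by the formula just described.

In this run, point number $k$ is a function of the bases of $W_0,\dots,W_{k-1}$. Given these, the other blocks are uniformly distributed in the orthogonal complement, so the conditional expectation of $\|Q_kx\|^2$ is at most $C\|x\|^2/n$. By Markov's inequality, with probability tending to $1$ as $n\to\infty$, point number $k$ is $k$-shallow for every $k\le N$.

On that event the run agrees with the true run, and its output has $t(x)\le N$. ∎

**Corollary 4.1** For $\Omega=\Omega(\delta,\mu,L)$ and $\kappa\ge4$, we have $d(\Omega)\ge c(\kappa/2)^{\pi/(2\delta)}$, with an absolute constant $c>0$. For fixed $\delta$, the dimension-free cost of halving the residual therefore lies between constant multiples of $\kappa^{\pi/(2\delta)}$ and $\kappa^{2\pi/(3\delta)}$.

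**Proof** Take $L=1$. Extend $G$ by zero on $\Omega$, so that it is subharmonic, and put $G^*(s)=\max_{|z|\le s}G$. Since $\Omega$ contains half of the unit circle, $G^*(1)\le C$.

In the sector $|z|<1$, $|\arg(-z)|<\delta$, the harmonic measure of the outer arc is at most $(4/\pi)|z|^{\pi/(2\delta)}$. The maximum principle on the part $|z|>\mu$ of this sector gives
$$G^*(2\mu)\le G^*(\mu)+C(2\mu)^{\pi/(2\delta)}.$$
As $G$ vanishes on at least half of the circle $|z|=2\mu$, the Poisson kernel gives $G^*(\mu)\le\frac56G^*(2\mu)$. Hence $G(0)\le C(2/\kappa)^{\pi/(2\delta)}$. Now apply Lemma 2.1(3) and Theorems 3.2 and 4.1. ∎

## 5 Iterative algorithm for the generalized strongly nonlinear quasi-complementarity problem

Let $d_H$ denote the Hausdorff metric. As in [7], but with constant moduli, assume that for all $x,x'$, $u\in T(x)$ and $u'\in T(x')$,
$$\begin{gathered}
(u-u',\Delta g-\Delta m)\ge\sigma\|\Delta g-\Delta m\|^2,\qquad d_H(T(x),T(x'))\le\tau\|\Delta g-\Delta m\|,\\
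d_H(A(x),A(x'))\le\gamma\|\Delta g\|,\qquad \|\Delta m\|\le\xi\|\Delta g\|,\qquad (\Delta m,\Delta g)\ge\eta\|\Delta g\|^2.
\end{gathered} \tag{5.1}$$
Here $0\le\sigma\le\tau$ and $0\le\eta\le\xi$. Assume also that, for some $\rho>0$,
$$k:=\xi+\rho\gamma+\sqrt{(1-2\rho\sigma+\rho^2\tau^2)(1-2\eta+\xi^2)}<1. \tag{5.2}$$
Nothing is assumed about the range of $g$.

**Algorithm 5.1** Choose $x_0\in H$, $u_0\in T(x_0)$ and $v_0\in A(x_0)$. At step $n$, put $w_n=F(x_n,u_n,v_n)$. Starting from $x_n$, apply the halving procedure of Theorem 3.1 to the equation $g(x)=w_n$ exactly $\lceil\log_2(4/(1-k))\rceil$ times, and call the result $x_{n+1}$. Let $u_{n+1}\in T(x_{n+1})$ and $v_{n+1}\in A(x_{n+1})$ be points nearest to $u_n$ and $v_n$.

**Theorem 5.1** Let $\Omega$ be regular. The following statements are equivalent.

(1) $\Omega$ does not separate $0$ from $\infty$.

(2) In every Hilbert space, every problem (2.1) with $g\in\mathcal C(\Omega)$ that satisfies (5.1) and (5.2) has a solution.

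(3) For these problems in finite dimensions, the residual $\|g(x)-F(x,u,v)\|$ can be halved, with probability at least $\frac12$, using a number of local evaluations that depends only on $\Omega$ and $k$.

If they hold, the sequences of Algorithm 5.1 converge linearly in norm to a solution. Each step multiplies the residual by at most $(1+k)/2$ and uses at most $C\,d(\Omega)^4\log(4/(1-k))$ values of $g$.

**Proof** Assume (1), and let $\Delta$ refer to the pair $x_{n+1},x_n$. As in [7], nonexpansiveness of $P_K$ and (5.1) give
$$\|w_{n+1}-w_n\|\le\|\Delta m\|+\|\Delta g-\Delta m-\rho(u_{n+1}-u_n)\|+\rho\|v_{n+1}-v_n\|\le k\|\Delta g\|.$$

Put $r_n=\|g(x_n)-w_n\|$ and $\epsilon=(1-k)/4$. By Theorem 3.1, $\|g(x_{n+1})-w_n\|\le\epsilon r_n$. Hence $\|\Delta g\|\le(1+\epsilon)r_n$, and
$$r_{n+1}\le\bigl(\epsilon+k(1+\epsilon)\bigr)r_n\le\frac{1+k}2\,r_n .$$
The increments of $x_n$, $u_n$ and $v_n$ are bounded by multiples of $\|\Delta g\|$, so the three sequences converge linearly. By (5.1), their limits satisfy $u\in T(x)$ and $v\in A(x)$. Since $r_n\to0$, they satisfy (2.2). This proves (2), (3) and the last assertions.

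Conversely, take $T=g$, $A=m=0$ and $\rho=\sigma=\tau=1$. Then $k=0$ and $F=0$, so (2.1) is the equation $g(x)=0$, with residual $\|g(x)\|$. The class $\mathcal C(\Omega)$ is closed under adding constants. If (1) fails, Theorem 3.1(2) therefore contradicts (2), and Theorem 4.1 contradicts (3). ∎

Lemma 3.1 holds in any norm. It therefore also applies to the uniform P-functions of Moré [28], with no smoothness assumption.

**Corollary 5.1** Let $T:\mathbb R^n\to\mathbb R^n$ satisfy $\|\Delta T\|_\infty\le L\|\Delta x\|_\infty$ and $\max_i\Delta x_i\Delta T_i\ge\mu\|\Delta x\|_\infty^2$, with $\mu>0$. For the problem $0\le x\perp T(x)\ge0$, the residual $\|\min(Lx,T(x))\|_\infty$ can be halved with at most $2^{9\kappa+2}$ values of $T$, where $\kappa=L/\mu$.

**Proof** Put $g(x)=\min(Lx,T(x))$, which is $L$-Lipschitz in the maximum norm. At an index attaining the maximum, $\Delta x_i$ and $\Delta T_i$ have the same sign, and both $L|\Delta x_i|$ and $|\Delta T_i|$ are at least $\mu\|\Delta x\|_\infty$. Since $\Delta g_i$ lies between $L\Delta x_i$ and $\Delta T_i$,
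$$\|\Delta g+s\Delta x\|_\infty\ge\frac{L+s}{\kappa}\|\Delta x\|_\infty\qquad(s\ge0).$$
Take $g_0=5LI$ and $g_j=g+s_jI$, where $s_1=5L$ and
$$s_{j+1}=\max\{0,\ s_j-(L+s_j)/(5\kappa)\}.$$
Then (3.1) holds, and $s_J=0$ for some $J\le5\kappa\log6+2\le9\kappa+2$. Apply Lemma 3.1. ∎

**Remark** We do not know whether the exponents $4$ and $4/3$ can be lowered to $1$. That would mean that a nonsmooth equation is never essentially harder than a linear one with the same region.
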